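\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp Streaming Bounds for the Needle Problem:\\ Small Advantage and Small Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the needle problem, a streaming algorithm reads $t$ samples from a domain of size $n$. It must decide whether they are uniform, or whether a hidden element is planted in each position with probability $p$. Lovett and Zhang (2023) showed that an algorithm which succeeds with high probability using $\ell$ passes and space $s$ satisfies $\ell p^2 st\log t=\Omega(1)$. Braverman et al.\ (2024) removed the logarithm, which is optimal for large domains and constant error.

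We determine how the tradeoff depends on the two remaining parameters, the distinguishing advantage $\eps$ and the domain size $n$. We prove that
$$\ell p^2 st=\Omega\Big(\eps\log\Big(2+\frac1{pn}\Big)\Big).$$
The bound is linear in $\eps$, and on small domains it exceeds the previous one by a logarithmic factor. We give an algorithm which matches it up to an additive $O(\log t)$ bits, under a mild condition on the number of samples.

The proof has two main ingredients. The first is a pointwise lower bound on the likelihood ratio of the memory states, which avoids the square-root loss of arguments based on Hellinger distance. The second is a multi-scale argument, which shows that the algorithm pays separately for each time scale between $n$ and $\sqrt{n/p}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{needle problem} \cite{AMOP08,CMVW16} asks how much memory it takes to notice that one element is over-represented in an otherwise random stream. Let $n\ge2$ be the domain size, $t$ the number of samples and $p$ the needle probability. We assume throughout that $1/t\le p\le 1/2$. The stream is drawn from one of two distributions:
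\begin{itemize}
\item \textbf{Uniform:} the $t$ samples are independent and uniform in $[n]$.
\item \textbf{Planted:} a needle $x\in[n]$ is drawn uniformly. Then, independently, each sample is set to $x$ with probability $p$, and is uniform in $[n]$ with the remaining probability.
\end{itemize}
An algorithm makes $\ell$ passes over the stream and keeps $s\ge1$ bits of memory. Its \emph{advantage} is the absolute difference between its acceptance probabilities under the two distributions.

\paragraph{Known tradeoffs for the needle problem.}
An algorithm which stores $s$ samples can compare about $st$ pairs of samples per pass, and both members of a given pair are planted with probability $p^2$. This suggests that $\ell p^2st$ is the right measure of progress. Following a weaker bound of Andoni et al.\ \cite{AMOP08}, Lovett and Zhang \cite{LZ23} proved that success with high probability requires $\ell p^2st\log t=\Omega(1)$ when $n=\Omega(t^2)$. They conjectured that the logarithm can be removed, and this was confirmed by Braverman, Garg, Li, Wang, Woodruff and Zhang.

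\begin{theorem}[\cite{BGL24}]
\label{thm:known}
Let $n\ge100t$. An $\ell$-pass algorithm with space $s$ which solves the needle problem with high probability satisfies $\ell p^2st=\Omega(1)$.
\end{theorem}

They also gave a one-pass algorithm with space $O(1/(p^2t))$ for $p\le1/\sqrt{t\log^3t}$. So Theorem~\ref{thm:known} is tight in its own setting, but it leaves two questions open.

First, what can be done below the threshold? Counting pairs suggests that the advantage is proportional to $\ell p^2st$. However, boosting an advantage of $\eps$ takes about $1/\eps^2$ repetitions, so this route can only bound the advantage by about $\sqrt{\ell p^2st}$.

Second, what happens on small domains? For $n=2$ and $p\approx1/\sqrt t$ we obtain a version of the \emph{coin problem}. There $\Omega(\log t)$ bits are needed \cite{BGW20,BGZ21,BGL24}, although $1/(p^2t)$ is a constant. So the tradeoff must change somewhere between the two extremes.

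Our main theorem answers both questions.

\begin{theorem}[Main theorem]
\label{thm:main}
For every domain size $n\ge2$, an $\ell$-pass algorithm with space $s$ and advantage $\eps$ in the needle problem satisfies
$$
\ell p^2st=\Omega\Big(\eps\log\Big(2+\frac1{pn}\Big)\Big).
$$
\end{theorem}

The implied constant is absolute, and the proof allows $\eps$ to be replaced by the larger quantity $\ln\frac1{1-\eps}$. On the domains considered in \cite{LZ23,BGL24}, the theorem says that the advantage is $O(\ell p^2st)$. On small domains it is stronger than Theorem~\ref{thm:known} already for constant advantage. For example, if $n=t^{0.3}$ and $p=t^{-0.6}$, it gives $\ell s=\Omega(t^{0.2}\log t)$ in place of $\Omega(t^{0.2})$. Both improvements are optimal.

\begin{theorem}[Matching algorithm]
\label{thm:upper}
Let $\eta=\max(p,1/n)$, and assume $p^2t\ge C\eta\log(1/\eta)$ for a large enough absolute constant $C$. For all $\ell\ge1$ and $0<\eps\le0.9$, there is a deterministic $\ell$-pass algorithm with advantage at least $\eps$ and space
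$$
s=O\Big(\frac{\eps}{\ell p^2t}\log\Big(2+\frac1{pn}\Big)+\log t\Big).
$$
\end{theorem}

When $pn>1$, the assumption reads $pt\ge C\log(1/p)$. When $pn\le1$, it reads $p^2nt\ge C\log n$. Up to the constant, the latter is necessary for constant advantage even with unlimited memory.\footnote{The $\chi^2$-divergence of the planted distribution from the uniform one is $\frac1n(1+p^2(n-1))^t+(1-\frac1n)(1-p^2)^t-1\le(e^{p^2nt}-1)/n$, and it is at least $4\eps^2$.}

\subsection{Application: frequency estimation in stochastic streams}

Suppose that the stream consists of independent samples from an unknown distribution $\mu$ on $[n]$. Theorem~\ref{thm:main} gives lower bounds for estimating the moments of $\mu$ and its largest probability. They apply even to estimators which are correct only slightly more than half of the time.

\begin{corollary}
Consider an $\ell$-pass algorithm with space $s$ which, for every $\mu$, is correct with probability at least $1/2+\eps$.
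\begin{enumerate}
\item Fix $k>2$, let $n$ be large enough and let $t\ge n^{1-1/k}$. If the algorithm approximates $\sum_x\mu(x)^k$ within a factor of $2$, then $\ell st=\Omega(\eps n^{2-2/k})$.
\item Let $1/t\le\alpha\le1/10$. If the algorithm approximates $\max_x\mu(x)$ within an additive error of $\alpha$, then $\ell st=\Omega\big(\eps\alpha^{-2}\log(2+\frac1{\alpha n})\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item take $p=2n^{1/k-1}$. Planting a needle multiplies the $k$-th moment by at least $2^k>4$. For the second take $p=5\alpha$. Planting a needle raises the largest probability by at least $p/2>2\alpha$. In both cases, thresholding the estimate solves the needle problem with advantage at least $2\eps$.
\end{proof}

\subsection{Proof approach}

As in \cite{AMOP08,LZ23,BGL24}, we cut the stream into intervals, give each interval to a player, and regard the memory states at the cuts as the transcript of a protocol. Given the transcript, the players' inputs are independent. So for each needle $x$, the likelihood ratio of the transcript is a product $\prod_I L_I^x$ with one factor per interval. We study these factors directly, under the uniform distribution, without a reduction to set-disjointness.

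All our costs are charged to one budget. Let $d_{j,b}$ be the information about the $j$-th sample held by the memory states at time $b$, given all samples outside $[j,b]$. By the chain rule, $\sum_{j\le b}d_{j,b}\le\ell s$ for every $b$. This is a variant of the multi-pass information cost of \cite{BGL24}. We use the budget in two ways, described in the next two subsections.

\subsection{A bound which is linear in the advantage}

For a fixed needle $x$, the statistical distance between the two transcripts can be as large as the square root of the information cost. To do better we need cancellation between different needles. By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\ln\Big(\E_x\prod_IL_I^x\Big)\ \ge\ \sum_I\E_x\ln L_I^x ,
\end{equation}
where $\E_x$ is the average over $x\in[n]$.

Suppose that each interval has just one position where the needle may be planted, and that it is planted there with probability $1/2$. The planted distribution is a mixture of such distributions, an idea we take from \cite{BGL24}. Then $L_I^x\ge1/2$ and $\E_xL_I^x=1$ for \emph{every} transcript. So the linear terms on the right of \eqref{eq:jensen} vanish, and the remaining terms are bounded by the information cost. A pointwise lower bound on a likelihood ratio bounds the statistical distance, with no square root.

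\subsection{Charging each time scale separately}

Now let $pn$ be small, and cut the stream into intervals of length $r$, where $n\ll r\le\sqrt{n/p}$. An element occurs about $r/n$ times in an interval, and $L_I^x$ is close to $1$. We show that the sum in \eqref{eq:jensen} can be charged mainly to the terms $d_{j,b}$ with $b-j\approx r$. The same advantage must then be paid for at each of $\Omega(\log\frac1{pn})$ values of $r$, out of essentially disjoint parts of the budget. That a streaming algorithm pays at every time scale is also the source of the logarithm in the coin problem \cite{BGW20}.

There are two obstacles. The algorithm may concentrate on rare elements which are unusually frequent in an interval. We bound their contribution by applying the first argument to a much more probable needle. Also, the linear terms in \eqref{eq:jensen} no longer vanish, since an interval may contain two planted samples. We bound these terms in the $L^{3/2}$ norm, and use a martingale inequality to show that they cancel between intervals.

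\subsection{Related works}

The closest work is \cite{BGL24}, which treats the needle problem and the coin problem by separate arguments. Garg et al.\ \cite{GHPS26} extend its framework to other planted structures, at constant advantage. Li and Lyu \cite{LL25} prove multi-pass tradeoffs for uniformity testing which are tight up to logarithmic factors. Detecting one biased coordinate among many under information constraints was studied by Shamir \cite{Sha14} and by Braverman et al.\ \cite{BGM16}. The use of the product structure of transcripts in information complexity goes back to \cite{BJKS04}.

Lower bounds which are linear in the advantage are known for two-party set-disjointness \cite{BM13,GW16}. Dinur \cite{Din20} used such bounds for the streaming problem of telling a random function from a random permutation.

\paragraph{Paper organization.}
Section~\ref{sec:views} sets up the information budget. Section~\ref{sec:adv} proves the linear bound on the advantage. Section~\ref{sec:small} adds the logarithmic factor and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:open} lists open problems.

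\section{Streaming algorithms seen from outside an interval}
\label{sec:views}

\paragraph{Notations.}
In Sections~\ref{sec:views}--\ref{sec:small}, the stream $X=(X_1,\ldots,X_t)$ is uniform in $[n]^t$. We write $\E$ for expectation over $X$, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. An interval is a set $[a,b]=\{a,\ldots,b\}\subseteq[t]$, and $X_I$ is the restriction of $X$ to an interval $I$. We write $\log$ for the logarithm in base two. The letter $C$ denotes an absolute constant, which may change from line to line.

\paragraph{Algorithms.}
An algorithm has states in $\{0,1\}^s$. Its transitions may depend on the pass and the position, and its output is a function of its last state. It may use a random string which is not counted in its space. By averaging, this string can be fixed without decreasing the advantage. So we fix a deterministic algorithm with advantage $\eps$, and set $S=\ell s$.

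For $0\le b\le t$, let $M_b$ be the tuple of the $\ell$ states that the algorithm holds after reading $b$ samples, one for each pass. It takes at most $2^S$ values. Each pass starts where the previous one ended, so $M_t$ determines $M_0$.

\subsection{Views and rectangles}

\begin{definition}[Border and view]
The \emph{border} and the \emph{view} of an interval $I=[a,b]$ are
$$B_I=(M_{a-1},M_b),\qquad V_I=(X_1,\ldots,X_{a-1},M_b,X_{b+1},\ldots,X_t).$$
Let $R_I$ be the set of strings in $[n]^I$ which, in every pass, take the algorithm from its state in $M_{a-1}$ to its state in $M_b$. For a function $h$ of $X_I$, let $\av h_I$ be the average of $h$ over $R_I$. The \emph{transcript} of a partition of $[t]$ into intervals is the list of their borders.
\end{definition}

Note that $R_I$ and $\av h_I$ are random, and are determined by $B_I$.

\begin{claim}
\label{claim:views}
The view $V_I$ determines $B_I$, the border of every interval disjoint from $I$, and the view of every interval containing $I$.
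\end{claim}

\begin{proof}
Run all the passes from $M_b$ on $X_{b+1},\ldots,X_t$. This gives $M_c$ for all $c\ge b$, and hence also $M_0$. Then run them from $M_0$ on $X_1,\ldots,X_{a-1}$. This gives $M_c$ for all $c\le a-1$.
\end{proof}

\begin{claim}
\label{claim:rect}
Given $V_I$, the string $X_I$ is uniform in $R_I$. Given the transcript of a partition $I_1,\ldots,I_k$, the stream is uniform in $R_{I_1}\times\cdots\times R_{I_k}$.
\end{claim}

\begin{proof}
Replace $X_I$ by any string in $R_I$. By induction along the computation, no $M_c$ with $c\le a-1$ or $c\ge b$ changes, so $V_I$ does not change. Conversely, a stream with the same view has the same border, so its restriction to $I$ lies in $R_I$. The same argument, applied to each part in turn, proves the second statement.
\end{proof}

It follows that $\av h_I=\E[h\mid V_I]=\E[h\mid B_I]$. Also, if $\Pi$ is the transcript of a partition and $h_i$ is a function of $X_{I_i}$, then
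\begin{equation}
\label{eq:product}
\E\Big[\prod_i h_i\ \Big|\ \Pi\Big]=\prod_i\av{h_i}_{I_i}.
\end{equation}

\subsection{The information budget}

For $j\le b$ and $x\in[n]$, define
$$
\rho_{j,b}(x)=n\Pr[X_j=x\mid V_{[j,b]}],\qquad D_{j,b}=\E_x\big[\rho_{j,b}(x)\ln\rho_{j,b}(x)\big],\qquad d_{j,b}=\E D_{j,b}.
$$
Thus $\rho_{j,b}$ is determined by $B_{[j,b]}$, and satisfies $\E_x\rho_{j,b}(x)=1$. The quantity $D_{j,b}\ge0$ is the KL divergence of the conditional law of $X_j$ from uniform. Let $\kappa_I=\ln(n^{|I|}/|R_I|)$.

\begin{lemma}
\label{lem:budget}
For every interval $I=[a,b]$,
$$\sum_{j\in I}\E[D_{j,b}\mid V_I]=\kappa_I,\qquad \sum_{j\in I}d_{j,b}\le S,\qquad \|\kappa_I\|_3\le3S.$$
\end{lemma}

\begin{proof}
The view $V_{[j,b]}$ consists of $V_I$ and $X_a,\ldots,X_{j-1}$. So the first identity is the chain rule for the entropy of the uniform distribution on $R_I$.

Now fix the samples outside $I$. The possible sets $R_I$ are the level sets of $M_b$, so they partition $[n]^I$ into at most $2^S$ parts. The expectation of $\kappa_I$ is the entropy of this partition in nats, which is at most $S\ln2$. This gives the second bound. A union bound over the parts gives $\Pr[\kappa_I>S\ln2+z]\le e^{-z}$ for all $z\ge0$. Hence $\|\kappa_I\|_3\le S\ln2+6^{1/3}\le3S$.
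\end{proof}

We compare $D_{j,b}$ with two other measures of non-uniformity. For $y>0$ and $x \in [n]$ let
$$\phi(y)=y-1-\ln y,\qquad \Delta_{j,b}(x)=\frac{(\rho_{j,b}(x)-1)^2}{\rho_{j,b}(x)+1}.$$
The function $\phi$ is convex and nonnegative, with $\phi(1)=0$. We will use the elementary bounds
\begin{equation}
\label{eq:phi}
\phi(y)\le\frac{(y-1)^2}{y}\quad\text{for }y>0,\qquad\qquad y\le2\phi(y)\quad\text{for }y\ge8.
\end{equation}

\begin{claim}
\label{claim:div}
We have $\E_x\Delta_{j,b}(x)\le2D_{j,b}$. For $0\le\theta\le1/2$ we have $\E_x\phi\big(1+\theta(\rho_{j,b}(x)-1)\big)\le D_{j,b}$.
\end{claim}

\begin{proof}
For $\rho\ge0$ we have $\rho\ln\rho\ge2\rho-2\sqrt\rho$ and $(\sqrt\rho+1)^2\le2(\rho+1)$. Hence
$$\frac{(\rho-1)^2}{\rho+1}\le2(\sqrt\rho-1)^2\le2(\rho\ln\rho-\rho+1).$$
Averaging over $x$ proves the first bound. The second follows from the first, since convexity and \eqref{eq:phi} give
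$\phi(1+\theta(\rho-1))\le\phi\big(\frac{1+\rho}2\big)\le\frac{(\rho-1)^2}{2(\rho+1)}$.
\end{proof}

\section{Lower bound for small advantage}
\label{sec:adv}

In this section we prove the main theorem without the logarithmic factor.

\begin{theorem}
\label{thm:linear}
For every $n\ge2$, we have $\ln\frac1{1-\eps}\le6p^2tS$.
\end{theorem}

\subsection{From likelihood ratios to advantage}

For an interval $I$ and $x\in[n]$, define
$$\Lambda_I^x=\prod_{j\in I}\big(1-p+pn\one{X_j=x}\big),\qquad L_I^x=\av{\Lambda_I^x}_I .$$
Here $\Lambda_I^x$ is the density of $X_I$ in the planted model with needle $x$, relative to the uniform model.

\begin{claim}
\label{claim:adv}
Fix a partition of $[t]$ into intervals. Let $W\ge0$ be a random variable such that $\sum_I\E_x\ln L_I^x\ge-W$ always holds, where the sum is over the parts. Then $\ln\frac1{1-\eps}\le\E W$.
\end{claim}

\begin{proof}
By \eqref{eq:product}, the likelihood ratio of the transcript is $Y=\E_x\prod_IL_I^x$. By \eqref{eq:jensen}, $Y\ge e^{-W}$. The transcript determines the output, so $\eps$ is at most the statistical distance between its two laws, which equals $1-\E\min(1,Y)$. Therefore $1-\eps\ge\E e^{-W}\ge e^{-\E W}$.
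\end{proof}

\subsection{A pointwise bound on the likelihood ratio}

In the next lemma the needle probability may vary with the position. We will need this generality in Section~\ref{sec:small}.

\begin{lemma}
\label{lem:pointwise}
Let $I=[a,b]$, let $0<q\le1/2$, and let $q_j\in[0,q]$ for $j\in I$. Define
$$Z^x=\Big\langle\prod_{j\in I}\big(1-q_j+q_jn\one{X_j=x}\big)\Big\rangle_I .$$
There is a random variable $W\ge0$ such that $\E_x\ln Z^x\ge-W$ and $\E W\le(2q+4q^2|I|)S$. In particular,
$$\E\,\E_x\phi(Z^x)\le(2q+4q^2|I|)S.$$
\end{lemma}

\begin{proof}
Let $J\subseteq I$ contain each position with probability $2q$, independently of the other positions and of $X$. Set $\theta_j=q_j/(2q)\le1/2$. Then
$$
\prod_{j\in I}\big(1-q_j+q_jn\one{X_j=x}\big)=\E_J\prod_{j\in J}\big(1+\theta_j(n\one{X_j=x}-1)\big).
$$
For $j\in J$, let $j^+$ be the position just before the next element of $J$, or $b$ if there is no next element. For fixed $J$, the intervals $[j,j^+]$ are disjoint. Extend them to a partition of $[t]$ in which $I$ is a union of parts. The transcript of this partition determines $B_I$, so \eqref{eq:product} gives
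$$
Z^x=\E_J\,\E\Big[\prod_{j\in J}\big(1+\theta_j(\rho_{j,j^+}(x)-1)\big)\ \Big|\ B_I\Big].
$$
Take logarithms, apply Jensen's inequality and average over $x$. Since $\E_x\rho_{j,j^+}(x)=1$, Claim~\ref{claim:div} gives
$$
\E_x\ln\big(1+\theta_j(\rho_{j,j^+}(x)-1)\big)=-\E_x\phi\big(1+\theta_j(\rho_{j,j^+}(x)-1)\big)\ge-D_{j,j^+}.
$$
So $\E_x\ln Z^x\ge-W$ for $W=\E_J\E\big[\sum_{j\in J}D_{j,j^+}\mid B_I\big]$.

It remains to bound $\E W$. For $j\le c<b$, the event that $j\in J$ and $j^+=c$ requires both $j$ and $c+1$ to lie in $J$. So it has probability at most $4q^2$. For $c=b$ it has probability at most $2q$. By Lemma~\ref{lem:budget},
$$
\E W\le4q^2\sum_{c=a}^{b-1}\sum_{j=a}^{c}d_{j,c}+2q\sum_{j=a}^bd_{j,b}\le(4q^2|I|+2q)S.
$$
Finally, $\E Z^x=1$, and so $\E\phi(Z^x)=-\E\ln Z^x$. This gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Apply Lemma~\ref{lem:pointwise} with $I=[t]$ and $q_j=q=p$. Then apply Claim~\ref{claim:adv} to the partition with one part. We get $\ln\frac1{1-\eps}\le(2p+4p^2t)S$, and $p\le p^2t$ since $p\ge1/t$.
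\end{proof}

\section{Lower bound for small domains}
\label{sec:small}

Let $\beta=pn$. If $\beta>2^{-8}$, then Theorem~\ref{thm:main} follows from Theorem~\ref{thm:linear}. So it remains to prove the following.

\begin{theorem}
\label{thm:log}
If $\beta\le2^{-8}$, then $\ln\frac1{1-\eps}\cdot\log\frac1\beta\le Cp^2tS$.
\end{theorem}

A \emph{scale} is a power of four $\lambda$ with $16\le\lambda\le\beta^{-1/2}$. There are $\Omega(\log(1/\beta))$ scales. Until the last step of the proof we fix a scale $\lambda$, and work with intervals of length at most $r=\lambda n$. Note that
\begin{equation}
\label{eq:scale}
\frac rt\le pr=\beta\lambda\le\frac1\lambda\le\frac1{16}.
\end{equation}
For such an interval $I$, let
$$u_I^x=L_I^x-1,\qquad \bar u_I=\E_xu_I^x.$$
Since $L_I^x\ge(1-p)^r\ge1-\beta\lambda\ge1/2$, the first bound in \eqref{eq:phi} gives
\begin{equation}
\label{eq:expand}
\E_x\ln L_I^x\ge\bar u_I-2\,\E_x(u_I^x)^2 .
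\end{equation}
We bound the quadratic term in Section~\ref{sec:quad} and the linear term in Section~\ref{sec:lin}. Both bounds rely on separating out the elements which the algorithm believes to be very frequent.

\subsection{Light and heavy elements}

Let $I=[a,b]$ with $|I|\le r$. Give the position $j\in I$ the weight
$$w_j=\sqrt{\frac{r}{\max(n,\,b-j+1)}}.$$
Then $1\le w_j\le\sqrt\lambda$ and $\sum_{j\in I}w_j\le2r$. These weights will discount the terms $d_{j,b}$ with $b-j\ll r$. Define
$$N^x=\sum_{j\in I}w_j\one{X_j=x},\qquad K_I^x=\av{e^{N^x/\lambda}}_I .$$
Let $Z_I^x$ be the variable $Z^x$ of Lemma~\ref{lem:pointwise} for the probabilities $q_j=w_j/(n\sqrt\lambda)$. These are at most $q=1/n\le1/2$. As $r\ge n$, the lemma gives
\begin{equation}
\label{eq:Z}
\E\,\E_x\phi(Z_I^x)\le\frac{6rS}{n^2}.
\end{equation}

\begin{definition}[Light and heavy elements]
An element $x$ is \emph{light} for $I$ if $Z_I^x\le2^{\sqrt\lambda}$. Otherwise it is \emph{heavy} for $I$.
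\end{definition}

Whether $x$ is light is determined by $B_I$. If $x$ is heavy then $Z_I^x>16$.

\begin{claim}
\label{claim:heavy}
If $x$ is light for $I$, then $K_I^x\le e^5$ and $|u_I^x|\le e^5\beta\lambda$. If $x$ is heavy for $I$, then $(u_I^x)^2\le C\beta^2Z_I^x/\lambda$.
\end{claim}

\begin{proof}
We first bound $u_I^x$ by $K_I^x$. Since $w_j\ge1$ and $\beta\lambda\le1$,
$$1-\beta\lambda\le\Lambda_I^x\le e^{\beta N^x}\le1+\beta\lambda\big(e^{N^x/\lambda}-1\big).$$
As $K_I^x\ge1$, it follows that $|u_I^x|\le\beta\lambda K_I^x$.

Next we bound $K_I^x$ by $Z_I^x$. Since $q_j\le1/2$ and $nq_j\le1$, we have $1-q_j\ge4^{-q_j}$ and $1+nq_j\ge2^{nq_j}$. Also $1-q_j+nq_j\ge(1-q_j)(1+nq_j)$ and $\sum_jq_j\le2\sqrt\lambda$. Therefore
$$\prod_{j\in I}\big(1-q_j+q_jn\one{X_j=x}\big)\ge2^{N^x/\sqrt\lambda-4\sqrt\lambda}.$$
Raise both sides to the power $\gamma=1/(\sqrt\lambda\ln2)\le1/2$, and average over $R_I$. Jensen's inequality gives
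$$K_I^x\le e^4(Z_I^x)^\gamma.$$
For light $x$, the right side is at most $e^5$. For heavy $x$, since $2\gamma-1\le0$,
$$(K_I^x)^2\le e^8(Z_I^x)^{2\gamma-1}Z_I^x\le e^{10}2^{-\sqrt\lambda}Z_I^x.$$
The claim follows because $\lambda^32^{-\sqrt\lambda}\le C$.
\end{proof}

\subsection{Bounding the quadratic term}
\label{sec:quad}

For $j\in I$, write $\Lambda^x_{<j}=\Lambda^x_{[a,j-1]}$, with $\Lambda^x_{<a}=1$. Telescoping gives
$$\Lambda_I^x-1=p\sum_{j\in I}\Lambda^x_{<j}\big(n\one{X_j=x}-1\big).$$
The view $V_{[j,b]}$ determines both $\Lambda^x_{<j}$ and $V_I$. Conditioning the $j$-th term on this view, we obtain
\begin{equation}
\label{eq:tele}
u_I^x=p\,\E\Big[\sum_{j\in I}\Lambda^x_{<j}\big(\rho_{j,b}(x)-1\big)\ \Big|\ V_I\Big].
\end{equation}

\begin{lemma}
\label{lem:quad}
If $I=[a,b]$ has length at most $r$, then
$$\E\,\E_x(u_I^x)^2\le Cp^2r\Big(\sum_{j\in I}\frac{d_{j,b}}{w_j}+\frac S\lambda\Big).$$
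In particular, $\E\,\E_x(u_I^x)^2\le Cp^2rS$.
\end{lemma}

\begin{proof}
Applying the Cauchy--Schwarz inequality to \eqref{eq:tele} gives $(u_I^x)^2\le p^2P^xQ^x$, where
$$
P^x=\E\Big[\sum_{j\in I}\frac{\Delta_{j,b}(x)}{w_j}\ \Big|\ V_I\Big],\qquad
Q^x=\E\Big[\sum_{j\in I}w_j(\Lambda^x_{<j})^2\big(\rho_{j,b}(x)+1\big)\ \Big|\ V_I\Big].
$$
In $Q^x$ we can replace $\rho_{j,b}(x)$ by $n\one{X_j=x}$, by the same conditioning as in \eqref{eq:tele}. We have $\Lambda^x_{<j}\le e^{\beta N^x}$. We also have $nN^x+2r\le2re^{N^x/(2\lambda)}$, and $2\beta\le1/(2\lambda)$ by \eqref{eq:scale}. Hence
$$Q^x\le\big\langle e^{2\beta N^x}(nN^x+2r)\big\rangle_I\le2rK_I^x .$$
If $x$ is light, then Claim~\ref{claim:heavy} gives $(u_I^x)^2\le2e^5p^2rP^x$. If $x$ is heavy, then Claim~\ref{claim:heavy} and \eqref{eq:phi} give $(u_I^x)^2\le C\beta^2\phi(Z_I^x)/\lambda$. So in all cases
$$(u_I^x)^2\le Cp^2rP^x+C\beta^2\phi(Z_I^x)/\lambda.$$
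By Claim~\ref{claim:div}, $\E\,\E_xP^x\le2\sum_jd_{j,b}/w_j$. By \eqref{eq:Z}, $\beta^2\,\E\,\E_x\phi(Z_I^x)\le6p^2rS$. This proves the first bound. The second follows from Lemma~\ref{lem:budget}, as $w_j\ge1$.
\end{proof}

\subsection{Bounding the linear term}
\label{sec:lin}

The next lemma shows that $\bar u_I$ is of the same order as the quadratic term. It is important that the norm is stronger than $L^1$, since this is what produces cancellation between intervals.

\begin{lemma}
\label{lem:lin}
If $I=[a,b]$ has length at most $r$, then $\|\bar u_I\|_{3/2}\le Cp^2rS$.
\end{lemma}

\begin{proof}
For $a<j\le b$, write $u_j^x=u^x_{[a,j-1]}$ and $Z_j^x=Z^x_{[a,j-1]}$, where the latter uses the weights of the interval $[a,j-1]$. Let $H_j^x=(1+\rho_{j,b}(x))/2$.

Average \eqref{eq:tele} over $x$. The term $j=a$ vanishes, because $\E_x\rho_{a,b}(x)=1$. For $j>a$, the view $V_{[a,j-1]}$ determines both $V_I$ and $\rho_{j,b}$, by Claim~\ref{claim:views}. Conditioning on this view replaces $\Lambda^x_{<j}$ by $1+u_j^x$. The constant $1$ contributes nothing, again because $\E_x\rho_{j,b}(x)=1$. Therefore
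$$
\bar u_I=p\,\E\Big[\sum_{a<j\le b}\E_x\big[u_j^x(\rho_{j,b}(x)-1)\big]\ \Big|\ V_I\Big].
$$
By the Cauchy--Schwarz inequality, Claim~\ref{claim:div} and Lemma~\ref{lem:budget},
\begin{equation}
\label{eq:kT}
\bar u_I^2\le4p^2\kappa_IT,\qquad\text{where}\quad T=\E\Big[\sum_{a<j\le b}\E_x\big[(u_j^x)^2H_j^x\big]\ \Big|\ V_I\Big].
\end{equation}

We next bound $\E T$. Fix $j$ and $x$, and omit them from the notation. Suppose first that $x$ is light for $[a,j-1]$. Then $u^2\le C\beta^2\lambda^2=Cp^2r^2$ by Claim~\ref{claim:heavy}, and $H\le8+2\phi(H)$ by \eqref{eq:phi}. Suppose instead that $x$ is heavy. Then $ZH\ge8$ since $H\ge1/2$, and so $u^2H\le C\beta^2ZH\le C\beta^2\phi(ZH)$. In both cases,
\begin{equation}
\label{eq:uH}
u^2H\le8u^2+Cp^2r^2\phi(H)+C\beta^2\phi(ZH).
\end{equation}

Now $Z$ has the form $\av{h}_{[a,j-1]}$ and $H$ has the form $\av{h'}_{[j,b]}$, with $\E h=\E h'=1$. The two intervals are disjoint, so \eqref{eq:product} gives $\E[ZH]=1$. Consequently
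$$\E\phi(ZH)=-\E\ln Z-\E\ln H=\E\phi(Z)+\E\phi(H).$$
Take expectations in \eqref{eq:uH} and average over $x$. We have $\E\,\E_xu^2\le Cp^2rS$ by Lemma~\ref{lem:quad}, $\E\,\E_x\phi(H)\le d_{j,b}$ by Claim~\ref{claim:div}, and $\beta^2\,\E\,\E_x\phi(Z)\le6p^2rS$ by \eqref{eq:Z}. Since $\beta\le pr$, we get
$$\E\,\E_x\big[(u_j^x)^2H_j^x\big]\le Cp^2rS+Cp^2r^2d_{j,b}.$$
Summing over $j$ and using Lemma~\ref{lem:budget} gives $\E T\le Cp^2r^2S$.

Finally, apply H\"older's inequality to \eqref{eq:kT}, with $\frac23=\frac16+\frac12$:
$$\|\bar u_I\|_{3/2}\le2p\,\|\sqrt{\kappa_I}\|_6\,\|\sqrt T\|_2=2p\sqrt{\|\kappa_I\|_3\cdot\E T}\le Cp^2rS.\qedhere$$
\end{proof}

The variables $\bar u_I$ for different intervals need not be independent. We add them up using Burkholder's inequality for martingale transforms.

\begin{theorem}[\cite{Bur66}]
\label{thm:burk}
For each $1<q<\infty$ there is a constant $C_q$ with the following property. For every finite real martingale difference sequence $(\xi_\tau)$ and all signs $\sigma_\tau\in\{-1,1\}$, we have $\|\sum_\tau\sigma_\tau\xi_\tau\|_q\le C_q\|\sum_\tau\xi_\tau\|_q$.
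\end{theorem}

\begin{claim}
\label{claim:cancel}
Let $I_1,\ldots,I_k$ be a partition of $[t]$ into intervals, and let $h_i$ be a function of $X_{I_i}$ with mean zero. Then $y_i=\av{h_i}_{I_i}$ satisfy
$$\E\Big|\sum_iy_i\Big|^{3/2}\le C\sum_i\E|y_i|^{3/2}.$$
\end{claim}

\begin{proof}
Reveal the $\ell k$ states at the right ends of the intervals one at a time, in the order in which the algorithm produces them. Given the earlier states, a state produced at the end of $I_i$ is a function of $X_{I_i}$. So, by induction, the stream is uniform on a product set at every step, and revealing this state changes only the $i$-th factor. Hence the Doob martingale of $h_i$, which starts at $0$ and ends at $y_i$, moves only at the steps which belong to $I_i$.

It follows that for all signs $\sigma_1,\ldots,\sigma_k$, the martingale ending at $\sum_iy_i$ is obtained from the one ending at $\sum_i\sigma_iy_i$ by changing the signs of a fixed set of increments. Theorem~\ref{thm:burk} gives $\E|\sum_iy_i|^{3/2}\le C\,\E|\sum_i\sigma_iy_i|^{3/2}$. Now average over uniform signs, and use
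$$\E_\sigma\Big|\sum_i\sigma_iy_i\Big|^{3/2}\le\Big(\sum_iy_i^2\Big)^{3/4}\le\sum_i|y_i|^{3/2}.\qedhere$$
\end{proof}

\subsection{Summing over the scales}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Fix a scale $\lambda$ and a residue $z$ modulo $r$. Cut $[t]$ after every position $b<t$ with $b\equiv z\pmod r$. This gives $k\le3t/r$ intervals, each of length at most $r$. By \eqref{eq:expand} and Claim~\ref{claim:adv},
\begin{equation}
\label{eq:two}
\ln\frac1{1-\eps}\le\E\Big|\sum_I\bar u_I\Big|+2\sum_I\E\,\E_x(u_I^x)^2 .
\end{equation}

For the first term, note that $\bar u_I=\av{\E_x\Lambda_I^x-1}_I$, and that $\E_x\Lambda_I^x-1$ has mean zero. Claim~\ref{claim:cancel}, Lemma~\ref{lem:lin} and \eqref{eq:scale} give
$$\E\Big|\sum_I\bar u_I\Big|\le Ck^{2/3}p^2rS\le Cp^2tS\Big(\frac rt\Big)^{1/3}\le Cp^2tS\lambda^{-1/3}.$$

For the second term, use Lemma~\ref{lem:quad}. The last interval contributes at most $Cp^2rS\le Cp^2tS/\lambda$. The terms $S/\lambda$ of the other intervals contribute at most $Cp^2tS/\lambda$ in total. Now choose $z$ uniformly. Each $b<t$ is the right end of an interval with probability $1/r$. So averaging \eqref{eq:two} over $z$ gives
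\begin{equation}
\label{eq:onescale}
\ln\frac1{1-\eps}\le Cp^2\sum_{1\le j\le b\le t}\omega_\lambda(b-j+1)\,d_{j,b}+Cp^2tS\lambda^{-1/3},
\end{equation}
where
$$\omega_\lambda(h)=\sqrt{\frac{\max(n,h)}{\lambda n}}\cdot\one{h\le\lambda n}.$$

Finally, sum \eqref{eq:onescale} over all scales. For fixed $h$, the nonzero values $\omega_\lambda(h)$ are at most $1$, and they halve from one scale to the next. So $\sum_\lambda\omega_\lambda(h)\le2$. Also $\sum_\lambda\lambda^{-1/3}\le C$, and $\sum_{j\le b\le t}d_{j,b}\le tS$ by Lemma~\ref{lem:budget}. The right sides therefore sum to at most $Cp^2tS$. There are $\Omega(\log(1/\beta))$ scales, so the theorem follows.
\end{proof}

Theorems~\ref{thm:linear} and~\ref{thm:log} together prove Theorem~\ref{thm:main}, since $\ln\frac1{1-\eps}\ge\eps$.

\section{A matching algorithm}
\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The algorithm tests a few candidates at a time, and discards a candidate as soon as it performs poorly. Rules of this kind appear in the needle algorithms of \cite{BGL24}, and in the work of Assadi and Wang \cite{AW20} on finding the most biased coin. The logarithmic factor in the space is the size of one counter.

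\subsection{The algorithm}

\paragraph{Cells.}
Recall that $\eta=\max(p,1/n)\le1/2$. Split $[n]$ into consecutive \emph{cells} of size $\lfloor\eta n\rfloor$, where the last cell may be smaller. Let $\mu_c$ be the fraction of the domain in cell $c$. Then $\mu_c\le\eta$, and $\mu_c\ge\eta/2$ for every cell except possibly the last. The number of cells is $m\le3/\eta\le3t$.

We monitor the first $m'=\min(m,\lceil4\eps/\eta\rceil)$ cells. Their total mass $\mu$ satisfies $\mu\ge\min(1,2\eps)$ and $\mu\ge\eta/2$. Divide them into at most $\min(\ell,m)$ lists of consecutive cells, each of length at most $g=\lceil m'/\ell\rceil$. Each list is handled in its own pass.

\paragraph{Rounds.}
Let $\delta=2^{-16}$ and $T=\lceil32\eta/(\delta p^2)\rceil$. Split the stream into $R=\lfloor t/T\rfloor$ \emph{rounds} of $T$ samples, ignoring the remainder. A cell $c$ \emph{wins} a round if it contains at least $T(\mu_c+p/4)$ of the samples of that round.

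A sample falls in a cell without the needle with probability at most $\mu_c$. It falls in the cell of the needle with probability between $\mu_c+p/2$ and $2\eta$. So by Chebyshev's inequality, a cell without the needle wins a round with probability at most $32\eta/(Tp^2)\le\delta$, and the cell of the needle loses with probability at most $\delta$.

Set
$$A=\lceil2\log(1/\eta)\rceil+2,\qquad k=\lceil200g/R\rceil,\qquad W=k+\lceil\log t\rceil+2.$$
The assumption of the theorem ensures that $R\ge2A$ and $R=\Theta(p^2t/\eta)$. Hence $k=O(1+\eps/(\ell p^2t))$.

The \emph{record} of an active cell is its sequence of wins and losses since its activation. Its \emph{age} is the length of its record. Each pass starts with no active cells and runs the procedure below. The algorithm rejects if no pass accepts.

\begin{algorithm}[H]
\caption{ScanList}
\DontPrintSemicolon
\For{each of the $R$ rounds}{
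Activate the next cells of the list, until $k$ cells are active or the list ends\;
Read the round, and extend the record of every active cell\;
Discard every active cell which has won fewer than half of its rounds\;
\textbf{Accept} if an active cell has age $A$, or if the ages of the active cells sum to more than $W$\;
}
\end{algorithm}

\subsection{Space and advantage}

At the end of a round, describe each active cell by a triple: its distance in the list from the most recently activated cell, its age $a\ge1$, and its record. At most $k$ cells are activated per round, so the distance is less than $ka$. Call the set of these triples the \emph{configuration}.

\begin{claim}
\label{claim:config}
There are at most $2^k8^w$ configurations whose ages sum to at most $w$.
\end{claim}

\begin{proof}
There are at most $ka2^a$ triples of age $a$. Give a set of triples with total age $w'$ the weight $8^{-w'}$. The total weight of all finite sets is at most
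$$\prod_{a\ge1}(1+8^{-a})^{ka2^a}\le\exp\Big(k\sum_{a\ge1}a4^{-a}\Big)=e^{4k/9}\le2^k.$$
Each of the sets being counted has weight at least $8^{-w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Space.} The total age never exceeds $W+k$, so the configuration takes $O(W)=O(k+\log t)$ bits. The current pass, the position in the stream and the position in the list take $O(\log t)$ bits. During a round, each active cell needs a counter, which can stop at the winning threshold. The threshold is $O(T\eta)=O(\eta^2/p^2)$, so a counter takes $O(\log(2+\frac1{pn}))$ bits. The total is $O(k\log(2+\frac1{pn})+\log t)$. This is the claimed bound, since $\log(2+\frac1{pn})=O(\log t)$.

To analyze the advantage, imagine that every pass runs through all its rounds, even after acceptance. Within a pass, the activation time of a cell is determined by the earlier rounds, and the rounds are independent once the needle is fixed. So a cell without the needle survives its first $a$ rounds with probability at most $2^a\delta^{a/2}=128^{-a}$.

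\emph{Uniform streams.} Some cell reaches age $A$ with probability at most $m\cdot128^{-A}\le\eta/80$.

Next, fix a pass, a round, a position in the list, and a configuration of total age $w$. For this configuration to occur, at least $w/2$ specified pairs of a cell and a round must be wins. The cell counts $N_c$ within one round are multinomial, and so they are negatively associated \cite{JP83}. In particular, $\Pr[N_c\ge h_c\text{ for all }c\in\mathcal C]\le\prod_{c\in\mathcal C}\Pr[N_c\ge h_c]$ for every set of cells $\mathcal C$ and all thresholds $h_c$. So the configuration occurs with probability at most $\delta^{w/2}=256^{-w}$. By Claim~\ref{claim:config}, the total age exceeds $W$ at some point with probability at most
$$m\cdot R\cdot(m+1)\sum_{w>W}2^k32^{-w}\le12t^32^k32^{-W}\le\frac1{80t}\le\frac\eta{80}.$$
Thus the algorithm accepts a uniform stream with probability at most $\eta/40\le\mu/20$.

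\emph{Planted streams.} Fix a needle in a monitored cell $c$, and consider the pass which handles $c$. Each earlier cell in the list is active for fewer than $2$ rounds in expectation. In every round before $c$ is activated, $k$ earlier cells are active. So the expected number of such rounds is at most $2g/k\le R/100$. By Markov's inequality, with probability at least $0.98$ the cell $c$ is activated with at least $R/2\ge A$ rounds remaining.

To be discarded at age $a$, the cell $c$ must lose more than half of its first $a$ rounds. So it is ever discarded with probability at most $\sum_{a\ge1}128^{-a}<0.01$. Hence it reaches age $A$ with probability at least $0.97$, and in that case the algorithm accepts.

The needle lies in a monitored cell with probability $\mu$. The advantage is therefore at least $0.97\mu-0.05\mu\ge0.92\min(1,2\eps)\ge\eps$.
\end{proof}

\section{Open problems}
\label{sec:open}

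Theorem~\ref{thm:upper} assumes that there are enough samples to achieve constant advantage. When $pn\le1$ and $p^2nt\ll\log n$, Theorem~\ref{thm:main} still holds, but even an algorithm with unlimited memory has only a small advantage. We do not know the optimal advantage as a function of the space throughout this range.

A second question concerns uniformity testing. There the deviation from uniform is spread over the whole domain, and the multi-pass tradeoff is known up to logarithmic factors \cite{LL25}. It would be interesting to know whether the memory must again be paid for at many time scales, and whether the method of Section~\ref{sec:small} determines the tradeoff up to a constant factor.

\begin{thebibliography}{AMOP08}

\bibitem[AMOP08]{AMOP08} A. Andoni, A. McGregor, K. Onak and R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222, 2008.

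\bibitem[AW20]{AW20} S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.

\bibitem[BGL+24]{BGL24} M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC 2024. arXiv:2403.20283.

\bibitem[BGM+16]{BGM16} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

\bibitem[BGW20]{BGW20} M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. FOCS 2020.

\bibitem[BGZ21]{BGZ21} M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. FOCS 2021.

\bibitem[BJKS04]{BJKS04} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4):702--732, 2004.

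\bibitem[BM13]{BM13} M. Braverman and A. Moitra. An information complexity approach to extended formulations. STOC 2013.

\bibitem[Bur66]{Bur66} D. L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}, 37(6):1494--1504, 1966.

\bibitem[CMVW16]{CMVW16} M. Crouch, A. McGregor, G. Valiant and D. P. Woodruff. Stochastic streams: sample complexity vs.\ space complexity. ESA 2016.

\bibitem[Din20]{Din20} I. Dinur. On the streaming indistinguishability of a random permutation and a random function. EUROCRYPT 2020.

\bibitem[GHPS26]{GHPS26} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

\bibitem[GW16]{GW16} M. G\"o\"os and T. Watson. Communication complexity of set-disjointness for all probabilities. \emph{Theory of Computing}, 12(9):1--23, 2016.

\bibitem[JP83]{JP83} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11(1):286--295, 1983.

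\bibitem[LL25]{LL25} Q. Li and X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.

\bibitem[LZ23]{LZ23} S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS 2023. arXiv:2301.05658.

\bibitem[Sha14]{Sha14} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS 2014.

\end{thebibliography}

\end{document}
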